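# Unbiased Krylov Estimators Without a Condition Number: Backward-Error Roulette and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly truncated Krylov iterations give unbiased estimates of linear system solutions and log-determinants. A good truncation distribution depends on the condition number κ, which is seldom known. We ask which variance guarantees remain possible for an estimator that is not told κ. For linear systems, relative variance at most V(κ) on all inputs is attainable at an expected cost independent of the dimension if and only if $\int^\infty du/(uV(u))<\infty$. For regular V, we determine the least expected number of matrix–vector products up to a constant factor, over all randomized algorithms. In particular, bounded relative variance costs $\Theta(\sqrt\kappa\log n)$ products in large dimension n. Among estimators built on one Lanczos run, the optimal rule is essentially forced on every input: the odds of having stopped should be V evaluated at the reciprocal of a backward error. For quadratic forms of the matrix logarithm, the least attainable growth of the variance is $\log^2\kappa$.

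**Key words.** Krylov subspace methods, randomized truncation, unbiased estimation, backward error, matrix–vector complexity

**AMS subject classifications.** 65C05, 65F10, 68Q17, 68W20

## 1. Introduction

Stochastic optimization often requires a long sequence of solves $A^{-1}y$ and quadratic forms $y^\top\log(A)y$ with symmetric positive definite (SPD) matrices. The outer iteration tolerates noise in these quantities better than bias. This makes it attractive to stop a Krylov method at a random step and reweight the result.

Gaussian process training is a typical case. The kernel matrix changes with every hyperparameter update, and the condition number of the preconditioned matrix may move over several orders of magnitude.

Existing truncation rules are of two kinds.

(i) The distribution is fixed beforehand, using an assumed convergence rate or spectral interval [1, 9, 11, 16, 20]. Xu, Cai, Huang, Chow and Xi [20] minimize a variance bound for their truncated single-sample (TSS) estimator and obtain $\mathbb P(Q=j)\propto\varrho^j$, where $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. When κ is unknown, they suggest substituting the ratio of the extreme Ritz values.

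(ii) The distribution adapts to the run. The rule of Luo and Schäfer [15] minimizes the energy-norm variance for the cost it incurs, provided that the conjugate gradient (CG) increments decrease. Neither its variance nor its cost is specified in advance.

We ask what an unbiased estimator can guarantee if it receives no spectral information. Suppose that its relative variance must be at most $V(\kappa(A))$ on every input. Which functions V are possible, and at what cost? The lower bounds of [6, 18] do not isolate this difficulty, since they hold even when κ is given.

Cost is the expected number of matrix–vector products (MVPs), and arithmetic is exact.

Our main result is that, for regular V, the optimal worst-case cost at condition number κ is of order

$$
\mathcal I(\kappa,R)=\int_1^R\frac{\sqrt{\min(u,\kappa)}}{u\,(1+V(u))}\,du. \tag{1.1}
$$

Here $R=\infty$ if the dimension is unrestricted, and $R=n$ in a fixed dimension n that is large relative to κ. The lower bound covers all randomized MVP algorithms, and one estimator attains it for all κ simultaneously. Thus relative variance $\log^{1+\epsilon}\kappa$ is possible at dimension-free cost, whereas $\log\kappa$ is not.

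For estimators that use only the Lanczos run on y, we prove optimality on each input and at each step. We also find the sharp constant for slowly varying V, determine the threshold for the logarithm, and show that the Ritz substitution can have relative variance of order at least $\kappa^{\pi/2}$.

Section 2 fixes the model. Section 3 introduces the estimators and proves their optimality among Krylov estimators. Section 4 treats general algorithms, and Section 5 concludes. One lemma is proved in Appendix A.

## 2. Background

### 2.1. CG and the Lanczos process

Let $A\in\mathbb R^{n\times n}$ be SPD, $\|y\|=1$ and $x=A^{-1}y$. The Lanczos process started at $q_1=y$ gives

$$A[q_1,\dots,q_j]=[q_1,\dots,q_{j+1}]\,\underline T_j,$$

where $\underline T_j$ is the tridiagonal matrix $T_j$ with the row $\beta_je_j^\top$ appended. It terminates at a step $\nu\le n$. Write $\mathcal K_j=\mathrm{span}(q_1,\dots,q_j)$.

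Let $x_j$ be the CG iterates, with $x_0=0$ and $x_j=x$ for $j\ge\nu$. Put $r_j=y-Ax_j$ and $\Delta_j=x_j-x_{j-1}$. The residuals are orthogonal, and $\Delta_{j+1}$ is a positive multiple of $\sum_{i\le j}r_i/\|r_i\|^2$ for $j<\nu$ [12]. Hence

$$\Delta_i^\top\Delta_l\ge0\quad\text{for all }i,l. \tag{2.1}$$

A *residual polynomial* is a polynomial π with $\pi(0)=1$. Let $\eta_j$ be the minimum of $\|\pi(A)y\|$ over residual polynomials of degree at most j. For $j<\nu$, orthogonality gives $\eta_j^{-2}=\sum_{i\le j}\|r_i\|^{-2}$. The minimum is attained at the MINRES iterate, which is the convex combination $\bar x_j=\eta_j^2\sum_{i\le j}x_i/\|r_i\|^2$.

For $\kappa\ge2$ put

$$h=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad 2\le h\sqrt\kappa\le 2.5 .$$

Let $P_j$ be the Chebyshev polynomials. If $\kappa(A)\le\kappa$, shifting and scaling $P_j$ gives a residual polynomial $\chi_j$ with $|\chi_j|\le1/\cosh(jh)$ on $[\lambda_{\min},\lambda_{\max}]$.

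### 2.2. Estimators and variance profiles

An *estimator* is a randomized algorithm that receives y, makes an almost surely finite number Q of adaptive MVPs, and returns X. It is a *Krylov estimator* if its products are $Aq_1,Aq_2,\dots$, with any stopping rule and any output.

A *profile* is a nondecreasing function $V:[1,\infty)\to(0,\infty)$. A solver *has profile V* if, on every input,

$$\mathbb EX=x,\qquad \mathrm{Var}(X):=\mathbb E\|X-x\|^2\le V(\kappa(A))\,\|x\|^2 .$$

Let $\mathrm{Cost}_n(\kappa)$ be the supremum of the expected number of MVPs over inputs of order n with $\kappa(A)\le\kappa$. Put $\mathrm{Cost}(\kappa)=\sup_n\mathrm{Cost}_n(\kappa)$.

We call V *regular* if $V(u)/u^\alpha$ is nonincreasing for some $\alpha\in[0,2)$. Write $f=1/(1+V)$. For regular V,

$$f(Lu)\ge L^{-2}f(u)\qquad(L\ge1). \tag{2.2}$$

The positive constants c, C depend at most on α unless stated otherwise.

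### 2.3. Russian roulette

Given odds $0\le\omega_0\le\omega_1\le\cdots$, set $\omega_{-1}=0$. After step $j<\nu$, continue with probability $(1+\omega_{j-1})/(1+\omega_j)$, so that $\mathbb P(Q>j)=1/(1+\omega_j)$. Return

$$X=\sum_{j=1}^Q(1+\omega_{j-1})\Delta_j .$$

The random weight of each $\Delta_i$ has mean one, and the weights of $\Delta_i$ and $\Delta_l$ have covariance $\omega_{\min(i,l)-1}$. This gives the familiar identities [17]

$$\mathbb EX=x,\qquad \mathrm{Var}(X)=\sum_{j=0}^{\nu-1}(\omega_j-\omega_{j-1})\|x-x_j\|^2. \tag{2.3}$$

## 3. Backward-error roulette (BER) estimators

For $1\le j<\nu$ define

$$
\widehat T_j=\begin{pmatrix}T_j&\beta_je_j\\ \beta_je_j^\top&\beta_j^2e_j^\top T_j^{-1}e_j\end{pmatrix},\qquad
\Lambda_j=\|\widehat T_j\|,\qquad
K_j=\frac{\Lambda_j\|x_j\|}{\eta_j},
$$

and put $K_0=1$. These quantities are available after j products. The number $1/K_j$ has the form $\|r\|/(\|A\|\|x\|)$ of a normwise backward error, with the MINRES residual and the CG iterate.

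**Proposition 3.1.** *Let $j<\nu$ and $\kappa\ge\max(2,\kappa(A))$.*

*(a) The sequence $K_j$ is nondecreasing, and $\|x-x_j\|\le\min\{1,\kappa(A)/K_j\}\|x\|$.*

*(b) If $j\ge1$, then $\|T_j^{-1}\|\le\|x_j\|/\eta_j$.*

*(c) $K_j\ge i^2\cosh((j-i)h)$ for $1\le i\le j$.*

*Proof.* Since $0\preceq\widehat T_j\preceq T_{j+1}$, we have $\|T_j\|\le\Lambda_j\le\|T_{j+1}\|\le\|A\|$. Also $\|x_j\|=\|T_j^{-1}e_1\|$, and $\eta_j\le\|\pi(T_j)e_1\|$ for every residual polynomial of degree below j.

For (b), let θ be the smallest eigenvalue of $T_j$, with unit eigenvector v. Let π have the other $j-1$ eigenvalues as roots. Then $\eta_j\le\pi(\theta)|v^\top e_1|\le|v^\top e_1|\le\theta\|x_j\|$.

For (c), take

$$\pi(\lambda)=\frac{1-P_i(1-2\lambda/\Lambda_j)}{2i^2\lambda/\Lambda_j}\,\chi_{j-i}(\lambda).$$

Then $\eta_j\le\|T_j\pi(T_j)\|\,\|x_j\|\le\Lambda_j\|x_j\|/(i^2\cosh((j-i)h))$.

For (a), inequality (2.1) shows that $\|x_j\|$ increases and $\|x-x_j\|$ decreases. Together with $K_1\ge1$, this makes $K_j$ nondecreasing. The vector $x_j-\bar x_j$ is a nonnegative combination of increments, so (2.1) also gives

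$$\|x-x_j\|\le\|x-\bar x_j\|\le\frac{\eta_j}{\lambda_{\min}}=\frac{\Lambda_j\|x_j\|}{K_j\lambda_{\min}}\le\frac{\kappa(A)}{K_j}\|x\|.\qquad\square$$

Condition-free convergence of the backward error is the subject of [7]. The case $i=j$ of (c) is a bound of that type.

### 3.1. BER-Solve estimator

For a nondecreasing function $V\ge0$, let BER-Solve(V) be Russian roulette with odds $\omega_j=V(K_j)$.

**Theorem 3.2 (Mean and variance of BER-Solve).** *BER-Solve(V) is unbiased. With $\kappa=\kappa(A)$,*

$$\frac{\mathrm{Var}(X)}{\|x\|^2}\le\overline V(\kappa):=2\kappa^2\int_\kappa^\infty\frac{V(t)}{t^3}\,dt .$$

*If V is regular, then BER-Solve$((1-\alpha/2)V)$ has profile V.*

*Proof.* We have $\min\{1,\kappa/K_j\}^2=\int_\kappa^\infty2\kappa^2t^{-3}\,\mathbf 1[K_j\le t]\,dt$. Insert this and Proposition 3.1(a) into (2.3). For each t, the increments $\omega_j-\omega_{j-1}$ with $K_j\le t$ sum to at most $V(t)$. This proves the bound. For regular V we have $V(t)\le(t/\kappa)^\alpha V(\kappa)$ when $t\ge\kappa$, so $\overline V\le2V/(2-\alpha)$. □

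For the converse, we show that after j steps the solution is still undetermined among matrices with condition number comparable to $K_j$. Changing the last diagonal entry of a Jacobi matrix is the device behind Gauss–Radau quadrature [10].

**Lemma 3.3.** *Let $1\le j<\nu$. There is a unit vector $w\in\mathbb R^{j+1}$, spanning the kernel of $\widehat T_j$, with $w^\top e_1=\eta_j$. For every $L\ge1$ there is an SPD matrix $T^{(L)}=\widehat T_j+\sigma e_{j+1}e_{j+1}^\top$, with $0<\sigma\le2\Lambda_j/L$, such that*

$$(T^{(L)})^{-1}=(T_j^{-1}\oplus0)+\frac{L\|x_j\|}{\eta_j}\,ww^\top .$$

*Consequently $\|(T^{(L)})^{-1}\|\le(L+1)K_j/\Lambda_j$, $\ \kappa(T^{(L)})\le(L+5)K_j$, and*

$$(T^{(L)})^{-1}e_1=(T_j^{-1}e_1,0)+L\|x_j\|\,w. \tag{3.1}$$

*Proof.* The vector $p=(-\beta_jT_j^{-1}e_j,1)$ spans the kernels of $\widehat T_j$ and $\underline T_j^\top$. Since $\eta_j$ is the distance from $e_1$ to the range of $\underline T_j$, we may take $w=\pm p/\|p\|$.

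Set $\sigma=\|p\|^2\eta_j/(L\|x_j\|)$. This is the Schur complement of $T_j$ in $T^{(L)}$, and block inversion gives the formula for the inverse. With θ as above,

$$\|p\|^2\le1+\beta_j^2e_j^\top T_j^{-1}e_j/\theta\le2\Lambda_j/\theta .$$

Proposition 3.1(b) now gives $\sigma\le2\Lambda_j/L$ and the bound on the inverse. Finally, $(1+2/L)(L+1)\le L+5$. □

**Theorem 3.4 (The stopping odds are forced).** *Let a Krylov estimator have profile V. On every input, for all $0\le j<\nu$ and $L>1$,*

$$\mathbb P(Q\le j)\le\Big(\frac{L+3}{L-1}\Big)^2V\big((L+5)K_j\big)\,\mathbb P(Q>j).$$

*Proof.* Let $j\ge1$. Define $A'$ and $A''$ to act as $T^{(1)}$ and $T^{(L)}$ in the basis $q_1,\dots,q_{j+1}$. On the orthogonal complement, let each act as one of its own eigenvalues. Both have condition number at most $(L+5)K_j$. By (3.1), their solutions satisfy

$$\|x'-x''\|=(L-1)\|x_j\|,\qquad\|x'\|+\|x''\|\le(L+3)\|x_j\| .$$

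The first j products agree for $A$, $A'$ and $A''$. Hence $\tau=\mathbb P(Q\le j)$, which we may assume positive, and $z=\mathbb E[X\mid Q\le j]$ are the same for all three. Under $A'$, unbiasedness and the Cauchy–Schwarz inequality give

$$\tau\|z-x'\|=\big\|\mathbb E[(X-x')(\mathbf 1[Q\le j]-\tau)]\big\|\le\sqrt{\tau(1-\tau)V((L+5)K_j)}\;\|x'\| .$$

Add the same inequality for $A''$, use the triangle inequality, and square. For $j=0$, use $A'=I$ and $A''=I/L$. □

Two-point comparisons of this kind are standard in adaptive statistical estimation [3, 14]. Here they can be made at every step of every run.

**Corollary 3.5 (Optimality on every input).**

*(a) Let V be regular. On every input and for every j, the probability $\mathbb P(Q>j)$ for BER-Solve$((1-\alpha/2)V)$ is at most $800/(2-\alpha)$ times that for any Krylov estimator with profile V.*

*(b) A Krylov estimator with constant profile v has $\mathbb EQ\ge\nu/(1+v)$ on every input.*

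*Proof.* With $L=5$, Theorem 3.4 bounds the odds by $4V(10K_j)\le400V(K_j)$, which gives (a). For (b), let $L\to\infty$ and sum over j. □

Equality holds in (b) for the estimator that returns $(1+v)x$ with probability $1/(1+v)$ and zero otherwise. If the relative variance must be bounded, no truncation rule improves on this all-or-nothing scheme.

### 3.2. BER-LogQF estimator

Let $\Phi=y^\top\log(A)y$ and $s_j=e_1^\top\log(T_j)e_1$, with $s_0=0$. For $0<\epsilon\le1$, BER-LogQF applies Russian roulette to the increments $s_j-s_{j-1}$ with odds $\omega_j=\epsilon(\eta_j^{-2}-1)$.

**Theorem 3.6 (Mean, variance and optimality of BER-LogQF).**

*(a) BER-LogQF is unbiased, has variance at most $\epsilon\log^2(2\kappa(A))$, and satisfies $\mathrm{Cost}(\kappa)\le C\sqrt\kappa\log(2/\epsilon)$.*

*(b) Suppose that an unbiased Krylov estimator of Φ has variance at most $V(\kappa(A))$ on every input, for a profile with $\liminf_{u\to\infty}V(u)/\log^2u=0$. Then it makes all ν steps, almost surely, on every input.*

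*Proof.* (a) For $1\le j<\nu$,

$$s_j-\Phi=\int_0^\infty\big(y^\top(A+tI)^{-1}y-e_1^\top(T_j+tI)^{-1}e_1\big)\,dt .$$

The integrand is the squared energy error of CG for $A+tI$. It therefore equals the minimum of $y^\top p(A)^2(A+tI)^{-1}y$ over polynomials with $\deg p\le j$ and $p(-t)=1$.

The MINRES polynomial π has j roots in $[\lambda_{\min},\lambda_{\max}]$, so $\pi(-t)\ge1+t/\lambda_{\max}$. Taking $p=\pi/\pi(-t)$ and splitting the integral at $\lambda_{\max}-\lambda_{\min}$ gives

$$0\le s_j-\Phi\le\int_0^\infty\frac{\eta_j^2\,dt}{(\lambda_{\min}+t)(1+t/\lambda_{\max})^2}\le\eta_j^2\big(\log\kappa(A)+\tfrac12\big).$$

The variance bound follows from (2.3), because $\omega_0=0$ and

$$\sum_{j\ge1}\eta_j^4(\eta_j^{-2}-\eta_{j-1}^{-2})\le\int_1^\infty u^{-2}\,du=1 .$$

Since $\eta_j\le1/\cosh(jh)$, the cost is at most $\sum_{j\ge0}(1+\epsilon\sinh^2(jh))^{-1}\le C\sqrt\kappa\log(2/\epsilon)$.

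(b) If $\nu\geq2$, fix $j=\nu-1$ and let $L\to\infty$ in Lemma 3.3. Then $T^{(L)}\to\widehat T_j$. Its smallest eigenvalue is $O(1/L)$, the corresponding eigenvector tends to w, and the other eigenvalues have positive limits. Thus

$$d_L:=\Phi-e_1^\top\log(T^{(L)})e_1\ge(\eta_j^2-o(1))\log L .$$

Choose a sequence of L along which $V((L+5)K_j)=o(\log^2L)$. The event $\{Q\le j,\ |X-\Phi|\le d_L/2\}$ has the same probability under A and under the matrix $A''$ built from $T^{(L)}$. By Chebyshev's inequality, this probability is $\mathbb P(Q\le j)-o(1)$ under A and $o(1)$ under $A''$. Hence $\mathbb P(Q\le j)=0$. If $\nu=1$, argue in the same way with $j=0$ and $A''=A/L$. □

### 3.3. Discussion on cost and condition number

For $\kappa\ge2$, define

$$k(t)=\begin{cases}t^2,&1\le t\le\sqrt\kappa,\\ \kappa\,e^{2t/\sqrt\kappa-2},&t\ge\sqrt\kappa.\end{cases}$$

A change of variables gives

$$\int_1^tf(k(s))\,ds=\tfrac12\,\mathcal I(\kappa,k(t)). \tag{3.2}$$

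Our *model problem* is $M_n=\mathrm{tridiag}(1,\,2\cosh h,\,1)$ with $y=e_1$. Its spectrum lies in $[a,b]=[2\cosh h-2,\ 2\cosh h+2]$, where $b/a=\kappa$ and $b\le8$.

**Lemma 3.7.** *If $\kappa(A)\le\kappa$, then $K_j\ge k(j)/9$ for $1\le j<\nu$. For the model problem,*

$$K_j\le8e^{jh}\min\{(j+1)^2,\kappa\}\le60\,k(2j+1).$$

*Proof.* The first claim is Proposition 3.1(c) with $i=\min(j,\lceil\sqrt\kappa\rceil)$.

For the model problem, the nonzero entries of $x_j$ have moduli $\sinh(ih)/\sinh((j+1)h)$ for $1\le i\le j$, and $\|r_i\|=\sinh h/\sinh((i+1)h)$. Therefore

$$\frac{\|x_j\|}{\eta_j}\le\frac{\sum_{i=1}^{j+1}\sinh^2(ih)}{\sinh h\,\sinh((j+1)h)}\le\sum_{i=1}^{j+1}\frac{\sinh(ih)}{\sinh h}\le e^{jh}\Big(\sum_{l=0}^je^{-lh}\Big)^2 .$$

The last sum is at most $\min(j+1,\sqrt\kappa)$, and $\Lambda_j\le8$. The remaining inequality follows from $k(t)\ge e^{-2}\min(t^2,\kappa)\,e^{2t/\sqrt\kappa}$. □

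Recall that V is *slowly varying* if $V(Lu)/V(u)\to1$ as $u\to\infty$ for every L. For such profiles the constant can be found exactly.

**Theorem 3.8 (Sharp κ-asymptotics).** *Let V be regular and slowly varying, and suppose that $F(\kappa)=\int_\kappa^\infty du/(uV(u))$ is finite. Then*

$$\inf\ \limsup_{\kappa\to\infty}\frac{\mathrm{Cost}(\kappa)}{\sqrt\kappa\,F(\kappa)}=\frac12,$$

*where the infimum is over Krylov estimators with profile V.*

*Proof.* Here $V\to\infty$, so $f\sim1/V$. From $F(\kappa)\ge(\log L)/V(L\kappa)$ we get $1/V(\kappa)=o(F(\kappa))$. Hence $F(L\kappa)\sim F(\kappa)$ for every fixed $L>0$.

Apply Theorem 3.4 to the model problem and let $n\to\infty$:

$$\mathrm{Cost}(\kappa)\ge\Big(\frac{L-1}{L+3}\Big)^2\sum_{j\ge0}f\big(8(L+5)\kappa e^{jh}\big)\ge\Big(\frac{L-1}{L+3}\Big)^2\frac{(1-o(1))F(\kappa)}{h}.$$

Since $h\sim2/\sqrt\kappa$ and L is arbitrary, the lower bound follows.

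For the upper bound, dominated convergence gives $\overline V\sim V$. Given $\epsilon\in(0,1)$, choose $u_0$ with $(1-\epsilon)\overline V\le V$ on $[u_0,\infty)$, and put $V_0=(1-\epsilon)V\,\mathbf 1_{[u_0,\infty)}$. Then $\overline{V_0}\le V$ on $[u_0,\infty)$. For $\kappa<u_0$, regularity gives $\overline{V_0}(\kappa)\le(\kappa/u_0)^2V(u_0)\le V(\kappa)$. So BER-Solve($V_0$) has profile V.

Now sum $\mathbb P(Q>j)$ over j. Karamata's theorem [2] states that $\sum_{j\le t}\ell(j)\sim t\,\ell(t)$ for slowly varying ℓ. Since $K_j\ge j^2$, the terms with $j\le\sqrt\kappa+1$ contribute $O(\sqrt\kappa/V(\kappa))$. By Lemma 3.7, the others contribute at most $\frac{\sqrt\kappa}{2(1-\epsilon)}F(\kappa/9)$. □

We next examine the Ritz substitution in the unbiased setting $i_{\max}=n$ of [20]. Fix $i_0\ge2$ and make $i_0$ steps. After each step $j\ge i_0$, continue with probability

$$\widehat\varrho_j=\frac{\sqrt{\kappa(T_j)}-1}{\sqrt{\kappa(T_j)}+1}.$$

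In the *frozen* variant, use $\widehat\varrho_{i_0}$ throughout.

**Proposition 3.9.** *Let an unbiased estimator use this rule and return a vector in $\mathcal K_{Q+1}$. On the model problem with $\kappa\ge i_0^2$,*

$$\liminf_{n\to\infty}\frac{\mathbb E\|X\|^2}{\|x\|^2}\ge c\,\Big(\frac{\kappa}{(i_0+1)^2}\Big)^{\pi/2}.$$

*For the frozen variant, the limit is infinite whenever $2h<\pi/(i_0+1)$.*

*Proof.* With $\phi=\pi/(j+1)$, we have

$$\kappa(T_j)=\frac{\cosh h+\cos\phi}{\cosh h-\cos\phi}\le\cot^2(\phi/2),\qquad\text{so}\qquad\widehat\varrho_j\le e^{-2\tan(\phi/2)}\le e^{-\phi}.$$

Hence $\mathbb P(Q>j)\le((i_0+1)/(j+2))^\pi$ for $j\ge i_0$. In the frozen variant, $\mathbb P(Q>j)\le e^{-\pi(j-i_0+1)/(i_0+1)}$.

The coordinates of X beyond the first $j+1$ vanish when $Q\le j$. As $n\to\infty$, these coordinates carry the fraction $e^{-2(j+1)h}$ of $\|x\|^2$. By unbiasedness and Cauchy–Schwarz, the lower limit is at least $e^{-2(j+1)h}/\mathbb P(Q>j)$. Take $j=\lfloor\sqrt\kappa\rfloor$ for the first claim, and let $j\to\infty$ for the second. □

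By comparison, BER-Solve with $V(u)=u^\alpha$ and any $\alpha\in(1/2,2)$ has uniformly bounded expected cost, because $K_j\ge j^2$. Its relative variance is $O(\kappa^\alpha)$.

## 4. Optimality among general matrix–vector algorithms

A general algorithm can search for small eigenvalues with random vectors [13]. We therefore hide the matrices of Lemma 3.3 inside large, randomly rotated matrices.

For a matrix B, consider the input $(OBO^\top,Oe_1)$, where O is Haar orthogonal. Its *j-record* consists of the first j queries and responses, the indicator of $Q\le j$, the output on that event, and the vectors $Oe_1,\dots,Oe_{j+1}$.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge2$, $J\ge1$ and $\delta:=C_0J^4e^{4Jh}/\sqrt n<1$. Then there are SPD matrices B and $B_{j,L}$ of order n, for $1\le j\le J$ and $L\ge16$, such that:*

*(a) $\kappa(B)\le\kappa$ and $\kappa(B_{j,L})\le C_0L\,k(4j+1)$. The matrix $B_{j,L}$ is block diagonal, and its first block is the matrix $T^{(L)}$ for step 2j of the model problem.*

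*(b) For every algorithm and each j, the laws of the j-record under B and under the matrices $B_{j,L}$ are pairwise within total variation distance δ.*

*(c) Let Π project onto coordinates $j+2,\dots,2j+1$. Under $B_{j,L}$, every vector-valued estimator satisfies $\|\mathbb E[\Pi O^\top X;\ Q\le j]\|\le\delta\,(\mathbb E\|X\|^2)^{1/2}$.*

**Proposition 4.2.** *In this setting, every solver with profile V satisfies, under B,*

$$\mathbb P(Q>j)\ge\tfrac1{39}f\big(48C_0k(4j+1)\big)-\delta\qquad(1\le j\le J).$$

*Proof.* Put $\tau=\mathbb P(Q>j)$ under B, and let Y consist of the first $2j+1$ coordinates of $O^\top X$. Let $x',x''$ be the means of Y under $B_{j,16}$ and $B_{j,48}$. Let $m',m''$ be the corresponding values of $(\mathbb E\|X\|^2)^{1/2}$. By unbiasedness and (3.1),

$$\|x'-x''\|=32\|x_{2j}\|,\qquad m'+m''\le66\|x_{2j}\|\,f\big(48C_0k(4j+1)\big)^{-1/2}.$$

Split Y as

$$Y\,\mathbf 1[Q>j]+\Pi Y\,\mathbf 1[Q\le j]+(I-\Pi)Y\,\mathbf 1[Q\le j].$$

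By (b) and Cauchy–Schwarz, the first term contributes at most $\sqrt{\tau+\delta}\,(m'+m'')$ to $\|x'-x''\|$. By (c), the second contributes at most $\delta(m'+m'')$. The third is a function of the j-record, so its two versions can be coupled to differ with probability at most δ. It contributes at most $\sqrt\delta\,(m'+m'')$.

Thus $\|x'-x''\|\le3\sqrt{\tau+\delta}\,(m'+m'')$, and $(198/32)^2<39$. □

### 4.1. Unrestricted dimension

**Theorem 4.3 (Optimal cost of a profile).** *Let V be regular. Every solver with profile V has $\mathrm{Cost}(\kappa)\ge c\,\mathcal I(\kappa,\infty)$ for all $\kappa\ge2$. BER-Solve$((1-\alpha/2)V)$ has profile V and satisfies $\mathrm{Cost}(\kappa)\le C\,\mathcal I(\kappa,\infty)$ for all $\kappa\ge2$.*

*Proof.* The function $f\circ k$ is nonincreasing, and $k(5)\le C$. So (2.2) and (3.2) give, for $J\ge1$ and $t\ge2$,

$$\sum_{j=1}^Jf\big(48C_0k(4j+1)\big)\ge c\,\mathcal I\big(\kappa,k(4J+5)\big), \tag{4.1}$$

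$$f(1)+\sum_{1\le j\le t}f(k(j))\le C\,\mathcal I(\kappa,k(t)). \tag{4.2}$$

For the lower bound, sum Proposition 4.2 over j and use (4.1). Let $n\to\infty$ and then $J\to\infty$.

For BER-Solve, Lemma 3.7 and (2.2) give $\mathbb P(Q>j)\le Cf(k(j))$ for $j\ge1$. Also $\mathbb P(Q>0)\le Cf(1)$. Now apply (4.2). □

The question of feasibility needs no regularity.

**Corollary 4.4 (Integral test).** *Let V be any profile. If $\int_1^\infty du/(uV(u))=\infty$, every solver with profile V has $\mathrm{Cost}(2)=\infty$. If the integral is finite, some solver with profile V has $\mathrm{Cost}(\kappa)\le C_V\sqrt\kappa$ for all κ.*

*Proof.* Proposition 4.2 gives $\mathrm{Cost}(2)\ge\frac1{39}\sum_{j\ge1}f(48C_0k(4j+1))$. The arguments of f grow geometrically, so this series diverges with the integral.

Conversely, put $V_0(u)=\inf_{t\ge1}V(t)\max(1,u/t)$. This is a regular profile with $\alpha=1$, and $V_0\le V$. Moreover,

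$$\frac1{V_0(u)}=\sup_{1\le t\le u}\frac t{uV(t)}\le\frac1u\Big(\frac1{V(1)}+\int_1^u\frac{dt}{V(t)}\Big).$$

By Fubini's theorem, $\int_1^\infty du/(uV_0(u))<\infty$. Apply Theorem 4.3 to $V_0$. □

### 4.2. Fixed dimension

In a fixed dimension, one random probe removes the tail of the integral. We need a Euclidean error bound without a factor of κ. Its first step is the comparison of CG with SYMMLQ in [8].

**Lemma 4.5.** *If π is a residual polynomial of degree at most j, then $\|x-x_{2j}\|\le3\|\pi(A)\|\,\|x\|$.*

*Proof.* We may assume $j\ge1$, $i:=2j<\nu$ and $\|\pi(A)\|\le1$. Let z be the orthogonal projection of x onto $A\mathcal K_{i-1}$. Since $x-x_i\perp A\mathcal K_i$, it is also the projection of $x_i$.

The orthogonal complement of $A\mathcal K_{i-1}$ in $\mathcal K_i$ is spanned by $\Delta_i$. By (2.1), $x_i-z$ is a nonnegative multiple of $\Delta_i$, and so $\|x-x_i\|\le\|x-z\|$. Finally, $(I-\pi(A))^2x\in A\mathcal K_{i-1}$, which gives $\|x-z\|\le\|\pi(A)(2I-\pi(A))x\|$. □

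**Theorem 4.6 (Optimal cost in dimension n).** *Let n exceed an absolute constant, and let κ range over $[2,n^{1/50}]$.*

*(a) Let V be regular with $1/n\le V(1)\le1$. Every solver with profile V has $\mathrm{Cost}_n(\kappa)\ge c\,\mathcal I(\kappa,n)$. One solver with profile V has $\mathrm{Cost}_n(\kappa)\le C\,\mathcal I(\kappa,n)$ for all these κ.*

*(b) Every unbiased estimator of Φ, Krylov or not, whose variance is bounded as in Theorem 3.6(b) has $\mathrm{Cost}_n(\kappa)\ge c\sqrt\kappa\log n$.*

*Proof.* Since f is nonincreasing and $\kappa\le n^{0.02}$, the part of (1.1) over $[n^{0.04},n^{13}]$ is at most a constant times the part over $[n^{0.02},n^{0.04}]$. Hence

$$\mathcal I(\kappa,n^{13})\le C\,\mathcal I(\kappa,n^{0.04}). \tag{4.3}$$

*Lower bounds.* Take $J=\lfloor\sqrt\kappa\log n/100\rfloor$. For large n,

$$\delta\le Cn^{-0.36}\log^4n,\qquad k(4J+1)\le5n^{0.1},\qquad k(4J+5)\ge n^{0.04}.$$

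In (a) we have $V(u)\le u^2$. The main term in Proposition 4.2 is therefore at least $cn^{-0.2}$, which exceeds $2\delta$. The lower bound follows from (4.1) and (4.3).

For (b), repeat the proof of Theorem 3.6(b) with B and $B_{J,L}$, choosing $L\to\infty$ so that $V(C_0Lk(4J+1))=o(\log^2L)$. The two probabilities now differ by at most δ, uniformly in L. Hence $\mathbb P(Q\le J)\le\delta\le1/2$.

*Upper bound.* Draw $g\sim\mathcal N(0,I)$ and run MINRES on g at half the speed of the run on y. Let $\eta_i^g$ be its residual norms, and put $\widetilde K_j=1/(n\,\eta^g_{\lfloor j/2\rfloor})$. Use Russian roulette with odds

$$\omega_j=c_1\Big(V(K_j)+V(1)\sqrt{\widetilde K_j}\Big),\qquad c_1=\Big(\frac2{2-\alpha}+5\Big)^{-1}.$$

These odds are almost surely finite for $j<\nu$. The estimator is unbiased given g, and Q steps take at most $3Q/2$ products.

Let γ be the smallest modulus of a coordinate of g in a fixed eigenbasis of A, and put $Z=3/(n\gamma)$. A union bound gives $\mathbb P(Z>t)\le3/t$, so $\mathbb E\sqrt Z\le2\sqrt3$. Every polynomial satisfies $\|\pi(A)\|\le\|\pi(A)g\|/\gamma$. Lemma 4.5 therefore yields

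$$\|x-x_j\|\le\min\{1,Z/\widetilde K_j\}\,\|x\| .$$

Formula (2.3) is linear in the odds. Applying the argument of Theorem 3.2 to each summand gives

$$\frac{\mathrm{Var}(X)}{\|x\|^2}\le c_1\Big(\overline V(\kappa(A))+\tfrac43V(1)\,\mathbb E\sqrt Z\Big)\le V(\kappa(A)).$$

By Lemma 3.7 and (4.2), the steps $j\le6\sqrt\kappa\log n$ contribute at most $C\,\mathcal I(\kappa,n^{13})$ to the cost. Since $\eta_i^g\le\|g\|/\cosh(ih)$ and $V(1)\ge1/n$, we also have

$$\mathbb P(Q>j)\le Cn^{7/4}e^{-j/(2\sqrt\kappa)} .$$

The later steps thus contribute at most C. As $\mathcal I(\kappa,n)\ge c$, inequality (4.3) completes the proof. □

The table evaluates (1.1) for several profiles, with constants depending on the exponents.

| Profile $V(u)$ | Optimal cost, all dimensions | Optimal cost, dimension n |
|---|---|---|
| $1$ | $\infty$ | $\sqrt\kappa\,\log n$ |
| $\log(eu)$ | $\infty$ | $\sqrt\kappa\,\log(\log n/\log\kappa)$ |
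| $\log^p(eu)$, $1<p<2$ | $\sqrt\kappa/\log^{p-1}\kappa$ | same |
| $u^\alpha$, $0<\alpha<1/2$ | $\kappa^{1/2-\alpha}$ | same |
| $u^{1/2}$ | $\log\kappa$ | same |
| $u^\alpha$, $1/2<\alpha<2$ | $1$ | same |

If κ is known, the profile $V(u)=u/\kappa$ gives relative variance at most one at cost $O(\sqrt\kappa)$. The product of cost and variance keeps this order without knowledge of κ when $0<\alpha<1/2$. At the two endpoints, adaptation costs a factor $\log n$ and a factor $\log\kappa$, respectively.

## 5. Conclusion

We have determined which variance guarantees an unbiased linear solver can give without knowing the condition number, and what they cost. Ritz values describe the part of the spectrum already found. The variance is governed by what could still be hidden, and the backward-error quantity $K_j$ measures this. Roulette on $K_j$ is optimal up to a constant on every input among Krylov estimators. In the worst case it is optimal among all MVP algorithms, with one added probe when the dimension is fixed.

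The sharp constant 1/2 is proved only for Krylov estimators. For the logarithm we have found the variance threshold but not the whole cost curve. These two questions and the behavior in finite precision remain open.

## Appendix A. Proof of Lemma 4.1

The reduction to block Krylov data and the use of Gaussian approximations to Wishart matrices follow Chewi, de Dios Pont, Li, Lu and Narayanan [5]. See also [6], and [19] for related lower bounds on finding an outlying eigenvector. We prove the version needed here. Taking $C_0$ large, we may assume that n is a large multiple of $J^8$ or greater.

**Construction and part (a).** Let $d_j$ be the smallest power of two exceeding 2j, so $d_j\le4j$. Choose $m\in[2J+1,6J]$ such that $d_J$ divides $n-m$. For d dividing $d_J$, let $D_d$ be diagonal of order $n-m$, with eigenvalues

$$\lambda_i=2\cosh h-2\cos\frac{(2i-1)\pi}{2d},\qquad1\le i\le d,$$

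each of multiplicity $N=(n-m)/d$. Gauss–Chebyshev quadrature is exact up to degree $2d-1$, so

$$\operatorname{tr}D_{d_j}^s=\operatorname{tr}D_{d_J}^s\qquad(0\le s\le4j). \tag{A.1}$$

Define

$$B=M_m\oplus D_{d_J},\qquad B_{j,L}=(T^{(L)}\oplus bI_{m-2j-1})\oplus D_{d_j}.$$

In either case, write S for the leading block of order m.

For $L\ge16$, Lemma 3.3 gives $\sigma\le1$. The last pivot of $M_{2j+1}$ is $\sinh((2j+2)h)/\sinh((2j+1)h)\ge1$. Hence $T^{(L)}\preceq M_{2j+1}$, and S has its spectrum in $(0,b]$.

Since $\Lambda_{2j}\ge b/2$, we have $b\|(T^{(L)})^{-1}\|\le2(L+1)K_{2j}$. The smallest eigenvalue of $D_{d_j}$ is at least $\max(a,c/j^2)$. Lemma 3.7 now gives (a).

**Reduction to a Gram matrix.** Fix j, and let $\widetilde B$ be B or one of the $B_{j,L}$. Let $g_1,\dots,g_j$ be independent standard Gaussian vectors. Let H be the span, and $\mathcal G$ the Gram matrix, of the family

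$$\{\widetilde B^se_1,\ \widetilde B^sg_l:\ 0\le s\le j,\ 1\le l\le j\}.$$

We sample O gradually, starting with its restriction to $H_0=\mathrm{span}(e_1)$. Suppose that O is fixed on $H_{l-1}$ and is conditionally uniform among its orthogonal extensions. Write the l-th query as $v=v_0+tv_1$, where $v_0\in OH_{l-1}$ and $v_1$ is a unit vector orthogonal to $OH_{l-1}$. If the algorithm has stopped, use a dummy query.

The vector $O^\top v_1$ is uniform on the unit sphere of $H_{l-1}^\perp$. We realize it as the normalized projection of $g_l$ onto that space. Now $O^\top v\in H':=H_{l-1}+\mathrm{span}(g_l)$. Extend O uniformly to $H_l=H'+\widetilde BH'$, which determines the response. After j rounds, extend O uniformly to H.

Each vector of H used here is held as a linear combination of the family. Multiplication by $\widetilde B$ shifts an index, and all other operations use only inner products. Also, $e_1,\dots,e_{j+1}$ are the same combinations of the vectors $\widetilde B^se_1$ for all our matrices. So the j-record is generated from $\mathcal G$ by a random procedure that does not depend on $\widetilde B$.

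**Part (b).** It suffices to compare the laws of $\mathcal G$. Split $[g_1,\dots,g_j]$ into a block $G_0$ with m rows and blocks $G_i$ with N rows, one for each $\lambda_i$. Put $W_i=G_i^\top G_i$. The entries of $\mathcal G$ are those of

$$e_1^\top S^se_1,\qquad G_0^\top S^se_1,\qquad G_0^\top S^sG_0+\sum_i\lambda_i^sW_i\qquad(0\le s\le2j).$$

The vectors $S^se_1$ with $s\le2j$ are the same for all our matrices, so only the third group differs.

Let Γ be symmetric with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it. Each $W_i$ is within total variation distance $Cj^2/\sqrt N$ of $NI+\sqrt N\,\Gamma$. This weak form of the approximation in [4] follows by revealing $W_i$ one row at a time. Given its leading block $W'$ of order $l-1$, the new off-diagonal entries have law $\mathcal N(0,W')$. The new diagonal entry is an independent $\chi^2_{N-l+1}$ variable plus a function of the earlier entries with mean $l-1$. Comparing with $\mathcal N(0,NI)$ and $\mathcal N(N,2N)$ costs, in expectation,

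$$C\big(\mathbb E\|W'/N-I\|_F+l/\sqrt N\big)\le Cj/\sqrt N$$

per row.

Replacing all the $W_i$ by such Gaussian matrices therefore costs at most $CJ^{7/2}/\sqrt n$. Afterwards, the joint law of the sums $\sum_i\lambda_i^sW_i$ depends only on the traces in (A.1). We may thus use the $d=d_j$ nodes for every matrix.

Let $\ell_i$ be the Lagrange polynomials of these nodes. With $\xi=\cosh h-\lambda/2$ and $\xi_i=\cosh h-\lambda_i/2$,

$$\ell_i(\lambda)=\frac1d\Big(1+2\sum_{s=1}^{d-1}P_s(\xi_i)P_s(\xi)\Big),\qquad\text{so}\qquad\|\ell_i(S)\|\le2e^{4Jh}.$$

For $s\le2j<d$ we have $S^s=\sum_i\lambda_i^s\ell_i(S)$. The terms $G_0^\top S^sG_0$ therefore amount to shifting each $W_i$ by $G_0^\top\ell_i(S)G_0$. A shift E changes the law of $NI+\sqrt N\,\Gamma$ by at most $\|E\|_F/\sqrt N$ in total variation. Conditioning on $G_0$, we see that removing all the shifts costs at most

$$2e^{4Jh}\,dmj/\sqrt N\le CJ^{7/2}e^{4Jh}/\sqrt n .$$

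The resulting law is the same for all our matrices, which proves (b).

**Part (c).** On the event $Q\le j$, condition on the vectors $g_l$, the restriction of O to H, and the algorithm's random choices. The component of $O^\top X$ orthogonal to H then has mean zero. By Cauchy–Schwarz, it suffices to show that $\mathbb E\,\|\Pi|_H\|^2\le\delta^2$.

Write $z\in H$ as $z_0+\sum_lp_l(\widetilde B)g_l$, with $z_0\in\mathrm{span}(e_1,\dots,e_{j+1})$ and $\deg p_l\le j$. Put $c_i=(p_l(\lambda_i))_{l\le j}$. The block of z belonging to $\lambda_i$ is $G_ic_i$, so $\|c_i\|\le\|W_i^{-1}\|^{1/2}\|z\|$. The leading block of z is $z_0+\sum_i\ell_i(S)G_0c_i$, and $\Pi z_0=0$. Hence

$$\|\Pi|_H\|\le2e^{4Jh}\,\|G_0\|\sum_{i=1}^d\|W_i^{-1}\|^{1/2}.$$

The blocks are independent, $\mathbb E\|G_0\|^2\le mj$, and $\mathbb E\operatorname{tr}W_i^{-1}=j/(N-j-1)$. So the right-hand side has $L^2$ norm at most $CJ^3e^{4Jh}/\sqrt n\le\delta$. □
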